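\documentclass[11pt]{llncs}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\A}{\mathcal A}
\newcommand{\Pol}{\mathcal P}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\hit}{hit}

\begin{document}
\title{On Minimal Policies and Linear Programs for Secret~Protection in Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The secret protection problem (SPP) asks for a cheapest set of events whose protection puts enough security checks on every path to a secret state. Parikh-SPP counts all occurrences of protected events, whereas Indicator-SPP counts distinct ones. We ask how many inclusion-minimal solutions an $n$-state system can have, and how large a linear program describing the convex hull of all solutions must be. For systems with polynomially many events, the worst case of both quantities is $2^{(1+o(1))n}$ for Parikh-SPP with unit clearances, $n^{(1+o(1))n}$ for Parikh-SPP with arbitrary clearances, and $2^{(1/4+o(1))n^2}$ for Indicator-SPP. The lower bounds are unconditional and hold for deterministic systems, and the last one needs only security level two. The upper bounds yield exact algorithms. Finally, among nondecreasing counting rules that credit the first occurrence of an event, we show that exactly the linear ones avoid a quadratic exponent.
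\end{abstract}

\section{Introduction}
Security checks are expensive, and a designer has to decide which actions of a system deserve one. The \emph{secret protection problem} (SPP) formalizes this decision for finite automata~\cite{MatsuiC19,MaC22,MaJC24}. Protecting an event has a cost, and executing a protected event earns the user some clearance. A \emph{policy}, that is, a set of protected events, is valid if no secret state can be reached with less clearance than its security level. The goal is a valid policy of minimum cost.

Masopust and Ve\v{c}e\v{r}a~\cite{MV} distinguish \emph{Parikh-SPP}, where an event earns clearance every time it occurs, from \emph{Indicator-SPP}, where it does so only once. They prove that the decision versions are NP-complete and $\Sigma_2^P$-complete, respectively, and they solve Parikh-SPP by an integer linear program (ILP) with one binary variable per protectable event. Haar et al.~\cite{HMV} study the problem for Petri nets. With security level one, both variants are the minimum label cut problem, whose natural linear relaxations have large integrality gaps~\cite{ZT}.

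The exact methods of~\cite{MV} search through sets of events. For security level one, this is unnecessary: a minimal policy consists of the events that leave some set of states, and so an $n$-state system has at most $2^n$ of them, however large its alphabet is. This suggests two questions for higher levels. \emph{How many minimal policies can an $n$-state system have?} And \emph{can a linear program, with any auxiliary variables, describe the valid policies much more concisely than a list of the minimal ones?}

We answer both questions up to a factor $1+o(1)$ in the exponent, see Table~\ref{tab}. For Parikh-SPP with unit clearances, the bound $2^n$ survives for all security levels. For Indicator-SPP, it jumps to $2^{n^2/4}$ already at level two, where the decision problem is still in NP. In each case, linear programs are essentially no smaller than the list in the worst case. The same jump to a quadratic exponent occurs for every nonlinear counting rule in the sense of Section~\ref{sec:def}. The exponents of Table~\ref{tab} also give the number of binary variables needed in a small mixed integer program.

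\begin{table}
\centering
\caption{Worst-case number of minimal policies, and worst-case size of a smallest linear program, for $n$ states and at most $n^5$ events.}\label{tab}
\begin{tabular}{l@{\qquad}l}
\toprule
Parikh-SPP, unit clearances & $2^{(1+o(1))n}$\\
Parikh-SPP, clearances at most $g$ & $\min\{g+1,n\}^{(1+o(1))n}$\\
Indicator-SPP, unit or arbitrary clearances & $2^{(1/4+o(1))n^2}$\\
\bottomrule
\end{tabular}
\end{table}

The constant $1/4$ comes from two different places. The upper bound uses the enumeration of partial orders by Kleitman and Rothschild~\cite{KR}. The lower bound uses nearly complete bipartite graphs that split into induced matchings~\cite{AMS,SZG}. Our bounds on linear programs follow the method of Yannakakis~\cite{Yan} and Fiorini et al.~\cite{FMPTW}, in the combinatorial form of Kaibel and Weltge~\cite{KW}. Low-dimensional polytopes that need almost as many inequalities as they have vertices were constructed, by a different argument, by Kwan et al.~\cite{KSZ}.

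The running-time lower bound of~\cite{MV} assumes the exponential time hypothesis. A refutation of this hypothesis has since been reported, see~\cite[Sect.~1.1.3]{KKM}. We have not examined that claim, and we use no complexity-theoretic hypothesis. Accordingly, our lower bounds concern the number of policies and the size of programs whose constraints do not depend on the costs. They do not bound the running time of arbitrary algorithms.

\section{Preliminaries}
We write $[k]=\{1,\dots,k\}$, take logarithms to base two, and denote by $|w|_a$ the number of occurrences of $a$ in a string $w$. The notation $O^*$ hides factors polynomial in the input size. An automaton $\A=(Q,\Sigma,\delta,I,S)$ has states $Q$, events $\Sigma$, transitions $\delta\subseteq Q\times\Sigma\times Q$, initial states $I$, and secret states $S$. It is \emph{deterministic} if $|I|=1$ and no two transitions with the same event leave the same state.

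A \emph{preorder} is a reflexive and transitive relation. An $n$-element set has $2^{n^2/4+O(n)}$ partial orders~\cite{KR}. Since a preorder is a partition with a partial order on its classes, there are $2^{n^2/4+O(n\log n)}$ preorders. A matching of a graph is \emph{induced} if no other edge joins two of its vertices.

An \emph{extended formulation} of a polytope $\Pi$ is a system of linear equations and inequalities in variables $(x,y)$ whose solution set projects onto $\Pi$ in the $x$-coordinates. The least possible number of inequalities is the \emph{extension complexity} $\xc(\Pi)$. A \emph{rectangle} of a matrix is a product of a set of rows and a set of columns. We use three known facts.
\begin{enumerate}
\item[(F1)] Let $F$ be a face of $\Pi$ of positive dimension. Consider a matrix whose rows are vertices $v$ of $F$, whose columns are affine functions $\varphi$ that are nonnegative on $F$, and whose entries are $\varphi(v)$. Its set of nonzero entries is a union of at most $\xc(\Pi)$ rectangles~\cite{Yan,FMPTW}.
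\item[(F2)] The \emph{correlation polytope}, the convex hull of $\{yy^{T}\mid y\in\{0,1\}^k\}$, has extension complexity at least $1.5^k$~\cite{KW}.
\item[(F3)] The convex hull of a finite union of polytopes $\Pi_i$ has extension complexity at most $\sum_i(\xc(\Pi_i)+1)$~\cite{Balas}.
\end{enumerate}

\section{The Policy Polytope}\label{sec:def}
A \emph{system} is an automaton $\A$ with a set $\Sigma_p\subseteq\Sigma$ of $N$ protectable events, clearances $\gamma\colon\Sigma_p\to\mathbb N$, and security levels $\ell\colon Q\to\mathbb N$ that vanish outside $S$. It is \emph{uniform} if all clearances are one. A \emph{policy} is a set $\Pol\subseteq\Sigma_p$. Its events are \emph{protected}, and all other events, as well as their transitions, are \emph{free}.

A \emph{counting rule} is a nondecreasing function $f\colon\mathbb N\to\mathbb N$ with $f(0)=0<f(1)$. In statements about algorithms, we assume that $f(m)$ is computable in time polynomial in $m$. The clearance of a path with label $w$ is
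\[
 \cl_{\Pol}(w)=\sum_{a\in\Pol}\gamma(a)\,f(|w|_a)\,.
\]
This is the framework of~\cite{MV} with $\chi_a(w)=f(|w|_a)$. The \emph{Parikh rule} is $f(m)=m$, and the \emph{indicator rule} is $f(m)=\min\{m,1\}$.

A policy is \emph{valid} if every path from $I$ to any state $q$ has clearance at least $\ell(q)$. Supersets of valid policies are valid, and we assume that $\Sigma_p$ is valid. Given nonnegative rational costs of the protectable events, $f$-SPP asks for a valid policy of minimum total cost.

\begin{definition}
Fix a counting rule. A policy is \emph{minimal} if it is valid and none of its proper subsets is. The number of minimal policies is denoted by $\mu(\A)$. The \emph{policy polytope} $\Pi(\A)\subseteq[0,1]^{\Sigma_p}$ is the convex hull of the incidence vectors $\mathbf 1_{\Pol}$ of valid policies, and $\xc(\A)$ is its extension complexity.
\end{definition}

For any costs, some minimal policy is optimal. Conversely, a minimal policy is the only optimal one if its events cost zero and all others cost one. Thus, $\mu(\A)$ is the length of a shortest list of candidates that works for all costs.

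The list gives a linear program. Since validity is preserved by adding events, a point of $\Pi(\A)$ stays in $\Pi(\A)$ if we increase a coordinate to any value at most one. Hence $\Pi(\A)$ is described by $\sum_{\Pol}y_{\Pol}\mathbf 1_{\Pol}\le x\le\mathbf 1$, $y\ge0$, and $\sum_{\Pol}y_{\Pol}=1$, where $\Pol$ ranges over the minimal policies. Therefore,
\begin{equation}\label{eq:list}
 \xc(\A)\le\mu(\A)+2N\,.
\end{equation}

All our lower bounds come from systems of the following form. For $k,D\ge2$, a \emph{pair event} is a symbol $e_{i,\alpha,j,\beta}$ with $1\le i<j\le k$ and $\alpha,\beta\in[D]$. It \emph{assigns} the value $\alpha$ to the index $i$ and the value $\beta$ to the index $j$. Two pair events \emph{conflict} if they assign different values to the same index. A set of pair events has no conflict if and only if all of them agree with a single tuple $\sigma\in[D]^k$.

\begin{definition}
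A system \emph{realizes} $(k,D)$ if its protectable events are all the pair events and some auxiliary events, and a policy is valid if and only if it contains all auxiliary events and no two free pair events conflict.
\end{definition}

To analyze such systems, we need a bound on rectangles. For $\sigma\in[D]^k$ and a tuple $B=(B_1,\dots,B_k)$ of subsets of $[D]$, let $\hit(\sigma,B)$ be the number of indices $i$ with $\sigma_i\in B_i$. The pair $(\sigma,B)$ is \emph{disjoint} if it has no hit. A rectangle of such pairs is \emph{admissible} if none of its pairs has exactly one hit.

This is a unique-intersection version of lopsided set disjointness~\cite{Pat}, and related polytopes were studied in~\cite{GHT}. The next proof adapts the induction of~\cite{KW} to a large domain.

\begin{lemma}\label{lem:rect}
An admissible rectangle contains at most $\bigl(2^D(\log D+1)\bigr)^k$ disjoint pairs.
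\end{lemma}
\begin{proof}
Let $\rho_k$ be the maximum number of disjoint pairs in an admissible rectangle, so that $\rho_0=1$. Let $k\ge1$, and let $\mathcal X\times\mathcal Y$ be admissible. For tuples $\sigma$ and $B$ of length $k-1$, put
\[
 X_\sigma=\{\alpha\mid(\sigma,\alpha)\in\mathcal X\}\quad\text{and}\quad
 Y_B=\{Z\mid(B,Z)\in\mathcal Y\}\,.
\]
Let $E$ be the set of disjoint pairs $(\sigma,B)$ for which both sets are nonempty. For $(\sigma,B)\in E$, every $Z\in Y_B$ avoids $X_\sigma$, since otherwise $\mathcal X\times\mathcal Y$ has a pair with exactly one hit. Hence the rectangle contains $\sum_E|X_\sigma||Y_B|$ disjoint pairs, and $|Y_B|\le2^{D-|X_\sigma|}$ on $E$. In particular, $|X_\sigma|\le\log D$ or $|Y_B|\le2^D/D$, which gives
\begin{equation}\label{eq:split}
 |X_\sigma||Y_B|\le|Y_B|\log D+|X_\sigma|\,2^D/D\,.
\end{equation}

For $\alpha\in[D]$ and $Z\subseteq[D]$, consider the rectangles
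\begin{align*}
 R_\alpha&=\{\sigma\mid\alpha\in X_\sigma\}\times\{B\mid\alpha\notin Z'\text{ for some }Z'\in Y_B\}\,,\\
 R_Z&=\{\sigma\mid\alpha'\notin Z\text{ for some }\alpha'\in X_\sigma\}\times\{B\mid Z\in Y_B\}\,.
\end{align*}
Each of their pairs extends to a pair of $\mathcal X\times\mathcal Y$ with the same number of hits, so they are admissible. A pair $(\sigma,B)\in E$ lies in $R_\alpha$ for every $\alpha\in X_\sigma$, and in $R_Z$ for every $Z\in Y_B$. Thus $\sum_E|X_\sigma|\le D\rho_{k-1}$ and $\sum_E|Y_B|\le2^D\rho_{k-1}$. Summing~\eqref{eq:split} over $E$ yields $\rho_k\le2^D(\log D+1)\rho_{k-1}$.\qed
\end{proof}

\begin{proposition}\label{prop:real}
If $\A$ realizes $(k,D)$, then
\[
 \mu(\A)=D^k\quad\text{and}\quad\xc(\A)\ge\Bigl(\frac{D}{2\log D+2}\Bigr)^{k}.
\]
If $D=2$, then also $\xc(\A)\ge1.5^k$.
\end{proposition}
\begin{proof}
For $\sigma\in[D]^k$, let $\Pol_\sigma$ omit exactly the $\binom k2$ pair events that agree with $\sigma$. These policies are valid, distinct, and of equal size, and every valid policy contains one of them. Hence they are the minimal policies, and they are the vertices of the face $F$ of $\Pi(\A)$ on which the sum of the coordinates is minimum.

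Write $[\cdot]$ for the truth value of a condition. At the vertex $\Pol_\sigma$, the coordinate of $e_{i,\alpha,j,\beta}$ is $1-[\sigma_i=\alpha][\sigma_j=\beta]$. So these products are affine functions of the vertex. Summing over the values of one index shows the same for each $[\sigma_i=\alpha]$. For $D=2$, it follows that $F$ is affinely isomorphic to the correlation polytope via $y_i=[\sigma_i=1]$. A face has no larger extension complexity than the polytope, so (F2) applies.

For any $D$ and any tuple $B$, the expression
\[
 \bigl(1-\hit(\sigma,B)\bigr)^2=1-\sum_i[\sigma_i\in B_i]+2\sum_{i<j}[\sigma_i\in B_i][\sigma_j\in B_j]
\]
is an affine function of the vertex $\Pol_\sigma$. It is nonnegative on all vertices of $F$, and hence on $F$. By (F1), the $(D\,2^{D-1})^k$ disjoint pairs are covered by at most $\xc(\A)$ admissible rectangles. Lemma~\ref{lem:rect} completes the proof.\qed
\end{proof}

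\section{Policies of Parikh-SPP}
In this section, we use the Parikh rule. For $d\colon Q\to\mathbb N$, let $\Pol_d$ be the set of protectable events that label some transition $(p,a,q)$ with $d(q)>d(p)$. We first show that every minimal policy has this form, and that few functions $d$ have to be tried.

\begin{lemma}\label{lem:parup}
Let $\A$ have $n$ states and clearances at most $g$, and let $M=\min\{g+1,n\}$. There is a polynomial-time computable map from $\{0,\dots,M-1\}^Q$ to policies whose image contains all minimal policies.
\end{lemma}
\begin{proof}
Unreachable states do not affect validity, so we ignore them. Let $\Pol$ be minimal, and let $d(q)$ be the least clearance of a path from $I$ to $q$. A free transition cannot increase $d$, and hence $\Pol_d\subseteq\Pol$. A transition under $a$ increases $d$ by at most $\gamma(a)$ if $a\in\Pol_d$, and does not increase it otherwise. Summing along a path from $I$ to $q$ with label $w$ gives $\cl_{\Pol_d}(w)\ge d(q)\ge\ell(q)$. Thus $\Pol_d$ is valid, and $\Pol=\Pol_d$ by minimality.

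The set $\Pol_d$ depends only on the relative order of the values of $d$. Replacing the values by their ranks settles the case $M=n$.

Let $M=g+1$. For $\Delta\colon Q\to\{0,\dots,g\}$, let $d_\Delta(q)$ be the distance from $I$ to $q$ when entering a state $p$ costs $\Delta(p)$. We map $\Delta$ to $\Pol_{d_\Delta}$, and it remains to find $\Delta$ with $d_\Delta=d$. Put $\Delta(q)=0$ for $q\in I$, and otherwise
\[
 \Delta(q)=d(q)-\min\{d(p)\mid(p,a,q)\in\delta\}\,.
\]
Then $\Delta(q)\le g$, and the last transition of a cheapest path to $q$ shows that $\Delta(q)\ge0$. Every transition $(p,a,q)$ satisfies $d(q)\le d(p)+\Delta(q)$, and so $d\le d_\Delta$.

For the converse, let $\lambda(q)$ be the least length of a path of clearance $d(q)$ from $I$ to $q$. We use induction on $(d(q),\lambda(q))$ in the lexicographic order. On $I$, both $d$ and $d_\Delta$ vanish. A state $q\notin I$ has a predecessor $p$ with a smaller pair and with $d(q)=d(p)+\Delta(q)$. Indeed, if $\Delta(q)>0$, take $p$ attaining the minimum above. If $\Delta(q)=0$, take the state preceding $q$ on a path defining $\lambda(q)$; then $d(p)=d(q)$ and $\lambda(p)<\lambda(q)$. In both cases, $d_\Delta(q)\le d_\Delta(p)+\Delta(q)\le d(q)$.\qed
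\end{proof}

We now turn to the lower bound.

\begin{lemma}\label{lem:parlow}
For $G,k\ge2$ and $t\ge1$, the pair $(k,G^t)$ is realized by a deterministic system with $G+kt$ states, one auxiliary event, and clearances in $\{1,G-1\}$.
\end{lemma}
\begin{proof}
We regard the values in $[G^t]$ as strings of $t$ digits from $\{0,\dots,G-1\}$. The states are $q_0,\dots,q_{G-1}$ and, for each index $i\in[k]$, the \emph{digit states} $v_{i,1},\dots,v_{i,t}$. The state $q_0$ is initial, and $q_{G-1}$ is the only secret state, with level $G-1$. The auxiliary event $z$ has clearance one and transitions $(q_r,z,q_{r+1})$ for $0\le r<G-1$.

A pair event $e=e_{i,\alpha,j,\beta}$ has clearance $G-1$. It gives the digits of $\alpha$ to the digit states of $i$, and the digits of $\beta$ to those of $j$. For every digit $r$, we add a cycle labeled by $e$ through $q_r$ and the states that receive $r$; this is a self-loop if there are none. The cycles of $e$ are disjoint, so the system is deterministic.

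The path labeled $z^{G-1}$ forces $z$ into every valid policy. If two free events conflict, they give digits $r<r'$ to some digit state $v$. Their cycles then contain a free path from $q_r$ through $v$ to $q_{r'}$. Hence the secret state is reachable with clearance at most $G-1-(r'-r)$, and the policy is not valid.

Conversely, suppose that $z$ is protected and all free events agree with a tuple $\sigma$. Let $d(q_r)=r$, and let $d(v_{i,\tau})$ be the $\tau$th digit of $\sigma_i$. Free transitions preserve $d$, and a protected transition increases $d$ by at most its clearance. So every path from $q_0$ to $q_{G-1}$ has clearance at least $G-1$.\qed
\end{proof}

Combining the two lemmas, we obtain the first main result.

\begin{theorem}\label{thm:parikh}
Let $g\ge1$ and $M=\min\{g+1,n\}$. Under the Parikh rule, every $n$-state system with clearances at most $g$ satisfies $\mu(\A)\le M^n$ and $\xc(\A)\le M^n+2N$, and Parikh-SPP is solvable for it in time $O^*(M^n)$.

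For all large $n$, there is a deterministic system with at most $n$ states, at most $n^4$ events, and clearances in $[g]$, for which both $\mu(\A)$ and $\xc(\A)$ are at least $M^{(1-o(1))n}$, uniformly in $g$.
\end{theorem}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem:parup} and~\eqref{eq:list}. The algorithm returns the cheapest valid candidate, testing validity by a shortest-path computation~\cite{MaJC24}.

For the lower bounds, let $G=\min\{g+1,\lfloor n/\log n\rfloor\}$. Let $t$ be the least integer with $D=G^t\ge\log n$, and let $k=\lfloor(n-G)/t\rfloor$. Then $D\le\max\{G,\log^2n\}\le n$, so the system of Lemma~\ref{lem:parlow} has at most $n$ states and $n^4$ events. Moreover, $kt=(1-o(1))n$ and $\log G=(1-o(1))\log M$. As $D\to\infty$, Proposition~\ref{prop:real} bounds the logarithms of both quantities from below by $(1-o(1))k\log D=(1-o(1))n\log M$.\qed
\end{proof}

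\section{Policies of Indicator-SPP}
Under the indicator rule, clearance is no longer additive along paths, and the argument with distances fails. We replace the linear arrangement of the states by an arbitrary preorder $\sqsubseteq$. Let $\Pol_\sqsubseteq$ be the set of protectable events that label some transition $(p,a,q)$ with $p\not\sqsubseteq q$. The next two lemmas hold for every counting rule.

\begin{lemma}\label{lem:pre}
Every minimal policy equals $\Pol_\sqsubseteq$ for some preorder $\sqsubseteq$ on $Q$.
\end{lemma}
\begin{proof}
Given a minimal policy $\Pol$, let $p\sqsubseteq q$ if a possibly empty path of free transitions leads from $p$ to $q$. Then $\Pol_\sqsubseteq\subseteq\Pol$. Consider a path from $I$ to $q$ with label $w$. Each of its transitions under an event of $\Pol\setminus\Pol_\sqsubseteq$ can be replaced by a free path with the same ends. The new label $w'$ contains no event of $\Pol\setminus\Pol_\sqsubseteq$, and contains each event of $\Pol_\sqsubseteq$ as often as $w$ does. Hence $\cl_{\Pol_\sqsubseteq}(w)=\cl_{\Pol}(w')\ge\ell(q)$. Thus $\Pol_\sqsubseteq$ is valid, and it equals $\Pol$.\qed
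\end{proof}

Testing validity under the indicator rule is coNP-complete~\cite{MV}. The test is nevertheless cheap compared with the number of preorders.

\begin{lemma}\label{lem:test}
Validity of a policy in an $n$-state system can be tested in time $O^*(n^{O(n)})$.
\end{lemma}
\begin{proof}
Since $f$ is nondecreasing, it suffices to examine simple paths. We try all sequences $p_0,\dots,p_t$ of distinct states with $p_0\in I$, and all partitions of $[t]$. The classes represent the positions that carry the same event. A class $J$ may be matched to an event $a$ if $(p_{i-1},a,p_i)\in\delta$ for all $i\in J$. The weight of this choice is $\gamma(a)f(|J|)$ if $a$ is protected, and zero otherwise.

Matchings of all classes to distinct events correspond to the paths with the given states and partition, and their weights are the clearances of these paths. We compute a minimum-weight such matching in polynomial time and, if it exists, compare its weight with $\ell(p_t)$.\qed
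\end{proof}

For the lower bound, we store almost one bit in almost every pair of a bipartite graph with $n/2$ vertices on each side. The graph is a blow-up of the disjointness graph used by Shangguan et al.~\cite[Scheme~1]{SZG}. The blow-up keeps the overlaps of the matchings small, which we need only to make the system deterministic.

\begin{lemma}\label{lem:graph}
Let $K\ge2s\ge2$, and let $p\ge2^K$ be a prime. There is a bipartite graph with sides $U$ and $V$, each of size $p\binom Ks$, whose edges are partitioned into $p^2\binom K{2s}$ induced matchings of size $\binom{2s}s$. Any two of these matchings share at most two vertices of $U$.
\end{lemma}
\begin{proof}
Assign distinct elements $\hat A$ of the field $\mathbb F_p$ to the sets $A\subseteq[K]$. Both $U$ and $V$ are copies of the set of pairs $(A,\xi)$ with $|A|=s$ and $\xi\in\mathbb F_p$. Vertices $(A,\xi)\in U$ and $(A',\eta)\in V$ are adjacent if $A\cap A'=\emptyset$. For $T\subseteq[K]$ of size $2s$ and $\xi,\eta\in\mathbb F_p$, take the matching
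\[
 \Bigl\{\bigl((A,\ \xi+\eta\hat A+\hat T\hat A^2),\ (T\setminus A,\ \eta)\bigr)\Bigm| A\subseteq T,\ |A|=s\Bigr\}\,.
\]
An edge determines $T$ and $\eta$, and then $\xi$, so the matchings partition the edges. They are induced because, for $s$-element subsets $A$ and $A'$ of $T$, the set $A$ avoids $T\setminus A'$ only if $A=A'$. Finally, different triples $(T,\xi,\eta)$ define different polynomials of degree at most two, which agree in at most two points $\hat A$.\qed
\end{proof}

\begin{theorem}\label{thm:ind}
Under every counting rule $f$, an $n$-state system satisfies $\mu(\A)\le2^{n^2/4+O(n\log n)}$ and $\xc(\A)\le2^{n^2/4+O(n\log n)}+2N$, and $f$-SPP is solvable in time $O^*(2^{n^2/4+O(n\log n)})$.

Under the indicator rule, for all large $n$, there is a uniform deterministic system with at most $n$ states, at most $n^5$ events, and a single secret state of level two, for which both $\mu(\A)$ and $\xc(\A)$ are at least $2^{(1/4-o(1))n^2}$.
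\end{theorem}
\begin{proof}
The upper bounds on $\mu$ and $\xc$ follow from Lemma~\ref{lem:pre} and~\eqref{eq:list}. The algorithm generates all preorders by adding one state at a time, trying the at most $4^n$ ways of relating it to the earlier states. Every preorder on the earlier states has an extension, so no stage has more preorders than the last. Each candidate $\Pol_\sqsubseteq$ is tested by Lemma~\ref{lem:test}.

For the lower bound, take the graph of Lemma~\ref{lem:graph} with $s$ large. Denote its matchings by $M_1,\dots,M_k$ and their size by $b=\binom{2s}s$. This number is even, and we put $h=b/2$.

Greedily choose $h$-element subsets of $[b]$, any two of which share at most $h-5$ elements. A chosen set excludes at most $b^8$ sets, namely those obtained from it by removing and then adding four elements. Thus, the number $D$ of chosen sets satisfies
\begin{equation}\label{eq:code}
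 2^b\ge D\ge\binom bh\Big/b^8=2^{b-O(\log b)}\,.
\end{equation}
Number the edges of each $M_i$ by $[b]$. For $\alpha\in[D]$, let $M_i(\alpha)\subseteq M_i$ correspond to the $\alpha$th chosen set.

The system has the states $U\cup V\cup\{q_0,q_1,q_\star\}$, where $q_0$ is initial and $q_\star$ is secret with $\ell(q_\star)=2$. All events are protectable and have clearance one. They are of three kinds.
\begin{itemize}
\item The pair event $e_{i,\alpha,j,\beta}$ labels the edges of $M_i(\alpha)$, and those edges of $M_j(\beta)$ whose vertex in $U$ is not a vertex of $M_i$. All edges are directed from $U$ to $V$. At most two edges of $M_j(\beta)$ are omitted.
\item For every $i$ and every set $R\subseteq M_i$ of $h+1$ edges $(u_1,v_1),\dots,(u_{h+1},v_{h+1})$, listed in a fixed order, there is a \emph{guard} $a_R$ with the transitions
\[
 (q_0,a_R,u_1),\quad(v_\tau,a_R,u_{\tau+1})\text{ for }\tau\in[h],\quad(v_{h+1},a_R,q_\star),\quad(q_1,a_R,q_\star)\,.
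\]
\item The event $z$ has the single transition $(q_0,z,q_1)$.
\end{itemize}
No event labels two transitions from the same state, so the system is deterministic. Given a policy, we call an edge \emph{open} if some free event labels it. The following two claims show that the system realizes $(k,D)$.

\medskip\noindent\emph{Claim 1. A policy is valid if and only if it contains $z$ and all guards, and every $M_i$ has at most $h$ open edges.}

\smallskip
The paths $za_R$ through $q_1$ force $z$ and all guards into a valid policy. If $R\subseteq M_i$ consists of $h+1$ open edges, then $q_0,u_1,v_1,\dots,u_{h+1},v_{h+1},q_\star$ can be traversed with $a_R$ as the only protected event. Hence the conditions are necessary.

Now assume the conditions, and suppose that a path from $q_0$ to $q_\star$ has at most one distinct protected event. It avoids $q_1$, and so it starts with a transition $(q_0,a_R,u_1)$. All its guards equal $a_R$, and all its pair events are free. From a vertex $u_\tau$ of $R$, the path follows an open edge to some $v\in V$. Only guards leave $V$, so $a_R$ is defined at $v$, which means that $v$ is a vertex of $R$. Since the matching containing $R$ is induced, $v=v_\tau$. The path continues to $u_{\tau+1}$, or to $q_\star$ if $\tau=h+1$. By induction, all $h+1$ edges of $R$ are open, a contradiction.

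\medskip\noindent\emph{Claim 2. Every $M_i$ has at most $h$ open edges if and only if no two free pair events conflict.}

\smallskip
The matchings are edge-disjoint. So if all free pair events agree with $\sigma$, the open edges of $M_i$ lie in $M_i(\sigma_i)$, which has size $h$. Conversely, let two free events assign values $\alpha\ne\alpha'$ to $i$. They open at least $h-2$ edges of $M_i(\alpha)$ and of $M_i(\alpha')$, respectively. Together, these are at least $2(h-2)-(h-5)=h+1$ edges.

\medskip
It remains to choose the parameters. By Proposition~\ref{prop:real} and~\eqref{eq:code}, the logarithms of $\mu(\A)$ and $\xc(\A)$ are at least
\[
 \Bigl(1-O\Bigl(\frac{\log b}b\Bigr)\Bigr)\,kb
 =\Bigl(1-O\Bigl(\frac{\log b}b\Bigr)\Bigr)\cdot\frac{\binom{K-s}s}{\binom Ks}\cdot|U|^2\,.
\]
Given $\varepsilon>0$, fix $s$, and then $K$, so that each of the first two factors exceeds $1-\varepsilon$. Let $p$ be the largest prime with $2p\binom Ks+3\le n$. For large $n$, the prime number theorem gives $p\ge2^K$ and $|U|^2\ge(1-\varepsilon)n^2/4$. The bound is then at least $(1-\varepsilon)^3n^2/4$. Since $b$ and $D$ are constants and $k\le n^2$, there are $O(n^4)$ events, which is at most $n^5$ for large $n$. As $\varepsilon$ was arbitrary, the theorem follows.\qed
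\end{proof}

The following example isolates the role of a guard.

\begin{example}
Consider the uniform system
\[
 q_0\xrightarrow{a}u_1\xrightarrow{e_1}v_1\xrightarrow{a}u_2\xrightarrow{e_2}v_2\xrightarrow{a}q_\star
\]
with $\ell(q_\star)=2$, and let $a$ be protected. Under the Parikh rule, this is enough. Under the indicator rule, either of $e_1$ and $e_2$ may be free, but not both. A free transition from $u_1$ to $v_2$ would violate the requirement on its own, which is why the matchings must be induced. A path that uses two different protected guards is always safe, which is why quadratically many guards can share the same states.\hfill$\diamond$
\end{example}

\begin{remark}
Level two is the least possible in Theorem~\ref{thm:ind}. If all levels are at most one, validity under any counting rule coincides with validity under the Parikh rule with clearances $\min\{\gamma(a),1\}$, so $\mu(\A)\le2^n$. For uniform systems with levels at most two, validity under the indicator rule is still decidable in polynomial time: search the free transitions alone, and then together with each single protected event. The quadratic exponent thus appears within a subproblem that belongs to NP.
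\end{remark}

\section{Policies under Other Counting Rules}
A counting rule is \emph{linear} if $f(m)=mf(1)$ for all $m$. We show that any discount or bonus for repetition leads to a quadratic exponent. The reason is that it lets the security level test whether two parts of a path made the same choices.

\begin{theorem}\label{thm:dich}
Let $f$ be a counting rule. If $f$ is linear, then every uniform $n$-state system satisfies $\mu(\A)\le2^n$ and $\xc(\A)\le2^n+2N$. Otherwise, for all large $n$, there is a uniform acyclic system, possibly nondeterministic, with at most $n$ states and $n^4$ events for which both $\mu(\A)$ and $\xc(\A)$ are $2^{\Theta(n^2)}$.
\end{theorem}
\begin{proof}
A linear rule becomes the Parikh rule if we replace $\ell$ by $\lceil\ell/f(1)\rceil$, and Theorem~\ref{thm:parikh} applies.

Otherwise, fix $m\ge1$ with $f(m+1)\ne f(m)+f(1)$, and let $\kappa$ be the smaller of these two numbers. Put $\theta=0$ if $\kappa=f(m+1)$, and $\theta=1$ otherwise. For $d\ge1$, we realize $(k,2)$ with $k=4^d$, regarding the indices as binary strings of length $2d$.

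The system has two layers $\alpha\in\{1,2\}$, where layer $\alpha$ leads from a state $q_{\alpha-1}$ to a state $q_\alpha$, and $q_0$ is initial. Each layer contains two complete binary trees of depth $d$, whose nodes are named by binary strings of length at most $d$. The first is directed away from its root $q_{\alpha-1}$, and the second is directed towards its root $q_\alpha$. The arc between nodes $w$ and $w\omega$ has \emph{bit} $\omega$. Its \emph{position} is $|w|+1$ in the first tree and $d+|w|+1$ in the second.

The auxiliary events are $z_{\tau,\omega}$ for $\tau\in[2d]$ and $\omega\in\{0,1\}$. An arc with position $\tau$ and bit $\omega$ becomes a path labeled $z_{\tau,\omega}^m$ in layer~1, and a transition labeled $z_{\tau,\omega\oplus\theta}$ in layer~2. For an index $i=ww'$ with $|w|=|w'|=d$, the \emph{cell} $(i,\alpha)$ is an arc from leaf $w$ of the first tree to leaf $w'$ of the second tree of layer $\alpha$. The event $e_{i,\alpha,j,\beta}$ labels the cells $(i,\alpha)$ and $(j,\beta)$. Finally, every auxiliary event leads from $q_0$ to a new state $q_3$. The secret states are $q_2$ and $q_3$, with $\ell(q_2)=2d\kappa+1$ and $\ell(q_3)=1$.

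The requirement of $q_3$ holds if and only if all auxiliary events are protected. Assume that they are, and consider a path to $q_2$ through cells $(i,1)$ and $(i',2)$. The events $z_{\tau,0}$ and $z_{\tau,1}$ together contribute $f(m+1)$ if $i_\tau=i'_\tau\oplus\theta$, and $f(m)+f(1)$ otherwise. By the choice of $\theta$, the contribution is $\kappa$ if $i_\tau=i'_\tau$, and at least $\kappa+1$ if not. Since $f(1)>0$, the path violates the requirement exactly when $i=i'$ and both its pair events are free. Such a path exists if and only if two free pair events conflict.

Thus the system realizes $(4^d,2)$. It has at least $4\cdot2^d$ and at most $O(m2^d)$ states. Take the largest $d$ for which it has at most $n$ states. Then $k=\Omega(n^2)$ and $k\le n^2/16$, so there are at most $n^4$ events. Proposition~\ref{prop:real} gives $\mu(\A)=2^k$ and $\xc(\A)\ge1.5^k$, and~\eqref{eq:list} gives the upper bound on $\xc(\A)$.\qed
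\end{proof}

\section{Formulating SPP as a Mixed Integer Program}
The ILP of~\cite{MV} has $N$ binary variables. We now determine how many are needed in terms of the states. A \emph{mixed formulation} for $\A$ is a system of linear constraints in real and binary variables such that the projection of its solutions to $\mathbb R^{\Sigma_p}$ has convex hull $\Pi(\A)$.

\begin{corollary}
Let $H=n\log\min\{g+1,n\}$ for the Parikh rule with clearances at most $g$, and let $H=n^2/4$ for the indicator rule. Every $n$-state system has a mixed formulation with $(1+o(1))H$ binary variables. Its size is polynomial in the input for the Parikh rule, and $O^*(n^{O(n)})$ for the indicator rule.

For the systems constructed in Theorems~\ref{thm:parikh} and~\ref{thm:ind}, every mixed formulation with $2^{o(H)}$ inequalities has at least $(1-o(1))H$ binary variables.
\end{corollary}
\begin{proof}
Consider a formulation with $\nu$ binary variables and $r$ inequalities. Fixing the binary variables in all ways and applying (F3) gives $\xc(\A)\le2^\nu(r+1)$. This proves the lower bound.

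For the upper bound, we encode the candidates by binary strings. Those of Lemma~\ref{lem:parup} need $\lceil H\rceil$ bits. Munro and Nicholson~\cite{MN} represent a partial order by $n^2/4+o(n^2)$ bits, from which it can be recovered in polynomial time. Another $O(n\log n)$ bits specify the classes of a preorder, which covers the candidates of Lemma~\ref{lem:pre}.

Take a circuit of AND and NOT gates that decodes a string and outputs the candidate if it is valid. If decoding fails or the candidate is not valid, the circuit outputs $\Sigma_p$. Using shortest paths or Lemma~\ref{lem:test}, it has the claimed size. We linearize it in the standard way. The inputs are binary variables, a NOT gate is $y=1-u$, and an AND gate is
\[
 0\le y\le u,\quad y\le v,\quad y\ge u+v-1\,.
\]
Binary inputs force the correct values of all gates. Finally, we require each $x_a$ to lie between the corresponding output and one. All outputs are valid policies and every minimal policy is an output, so the convex hull of the feasible vectors $x$ is $\Pi(\A)$.\qed
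\end{proof}

In particular, uniform Parikh-SPP has a mixed formulation of polynomial size with $n$ binary variables, whatever the alphabet and the security levels are. This improves on one binary variable per event when events outnumber states. The experiments of~\cite{MV} with random systems concern the opposite regime, and we make no claim about practical performance.

\section{Conclusion}
We determined, up to lower-order terms in the exponent, how many minimal policies an $n$-state system can have and how large its linear programs must be when there are polynomially many events. For uniform Parikh-SPP, general Parikh-SPP, and Indicator-SPP, the answers are the numbers of subsets, linear orders, and partial orders of the states, respectively. Among the counting rules considered here, only the linear ones avoid a quadratic exponent.

Two questions remain open. The systems of Theorem~\ref{thm:ind} contain cycles, and for acyclic systems Theorem~\ref{thm:dich} gives the order of the exponent but not its constant. We also do not know which nonlinear counting rules attain the constant $1/4$.

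\end{document}
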